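# A Short Proof That Gaussian Phase Embeddings Preserve Angles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Boufounos's theorem that the phases of i.i.d. complex Gaussian projections approximately preserve, with high probability, the angles in a finite set of nonzero real signals. On the plane of two signals, a measurement acts, up to an isometry, as a stretch that turns each signal by an acute angle. The phase difference equals the true angle plus the difference of the two turns. These turns have the same distribution, so they cancel in expectation, and the mean is found without a density, an integral or a limit. The same cancellation applies to the error of a uniform phase quantizer with $B\ge1$ bits. Consequently, the quantized theorem holds without its additive quantization term.

**Keywords:** Phase embeddings, quantized angle embeddings, polar decomposition

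## 1. INTRODUCTION

A randomized embedding replaces signals with short descriptions from which their geometry can still be estimated. When only the directions of the signals matter, the quantity to preserve is the angle between them.

Boufounos showed that the phases of $M$ independent complex Gaussian projections serve this purpose.[1,2] For $L$ nonzero real signals, they determine all normalized angles to within $\epsilon$, with probability greater than $1-2e^{2\log L-2\epsilon^2M}$. If the phases are uniformly quantized to $B$ bits, his bound on the error becomes $\epsilon+2^{-B+1}\pi$.[1] Both results rest on one identity: the expected wrapped phase difference of a measurement equals the angle between the two signals. The original argument obtains it by integrating the density of the phase difference.

In this paper we prove the identity by writing the deviation of the phase difference from the angle as a difference of two identically distributed terms. This gives the first theorem with its original constants. The quantization error has the same form, so the second theorem follows with error $\epsilon$ for every $B\ge 1$.

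Section 2 fixes notation and reviews the known routes to the identity. Section 3 contains the proofs. Section 4 compares them with earlier arguments and credits the ideas they use.

## 2. BACKGROUND

### 2.1 Embeddings Preserving Angles

For nonzero $\mathbf x,\mathbf x'\in\mathbb R^N$, the normalized angle is

$$d_\angle(\mathbf x,\mathbf x')=\frac1\pi\arccos\frac{\langle\mathbf x,\mathbf x'\rangle}{\|\mathbf x\|\,\|\mathbf x'\|}.\tag{1}$$

A uniformly random hyperplane through the origin separates the two signals with probability $d_\angle(\mathbf x,\mathbf x')$.[3] This fact underlies binary embeddings, which keep only the signs of real Gaussian projections.[4,5]

For both binary and phase embeddings, the passage from one measurement to many uses Hoeffding's inequality.[6] If $X_1,\dots,X_M$ are i.i.d. with values in $[0,1]$ and mean $\mu$, then for every $\epsilon>0$

$$P\left\{\Big|\frac1M\sum_m X_m-\mu\Big|>\epsilon\right\}\le 2e^{-2\epsilon^2M}.\tag{2}$$

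We recall the standard proof for completeness. The function $\psi(\lambda)=\log E\{e^{\lambda(X_1-\mu)}\}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of an exponentially tilted distribution on $[0,1]$, and so is at most $1/4$. Hence $\psi(\lambda)\le\lambda^2/8$, and Markov's inequality with $\lambda=\pm4\epsilon$ gives (2).

### 2.2 Mean Angles under Random Maps

The fact that a Gaussian map into the plane preserves angles on average is not new. We know three routes to it, none of which is used in Section 3.

The first is the original one, which takes the density of the relative phase of two correlated complex Gaussians and integrates against it.[1,7]

The second is integral geometry. Götze, Kabluchko and Zaporozhets prove that a square Gaussian matrix preserves the solid angle of a convex cone in expectation (Corollary 3.8 of Ref. 8). In the plane, one writes the angle of the image cone as the measure of the directions it contains and exchanges that integral with the expectation. One then uses the fact that the preimage of each direction is uniformly distributed. A variant averages the random hyperplane formula over all lines through the origin of the complex plane.

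The third is additivity. Fáry proved the analogous statement for random orthogonal projections.[9] In Sullivan's account (Proposition 4.1 of Ref. 10), the mean projected angle is a continuous additive function of the original angle. It is therefore linear, and its value at $\pi$ fixes the slope. This reasoning also applies to Gaussian maps.

## 3. ANGLE EMBEDDINGS BY CANCELLATION

### 3.1 Continuous Phase Embeddings

Let $\mathbf A\in\mathbb C^{M\times N}$ have i.i.d. standard complex normal entries, so that all real and imaginary parts are independent $\mathcal N(0,1/2)$ variables. Write $\angle(\cdot)$ for the principal phase, applied element-wise. The embedding and its distance are

$$\mathbf y=\angle(\mathbf A\mathbf x),\qquad d_E(\mathbf y,\mathbf y')=\frac1M\sum_{m}\frac1\pi\left|\angle\left(e^{i(y_m-y'_m)}\right)\right|.\tag{3}$$

Fix nonzero signals $\mathbf x,\mathbf x'$ at angle $\theta=\pi d_\angle(\mathbf x,\mathbf x')$. Let $z,z'$ be their projections by one row of $\mathbf A$, which are almost surely nonzero. Let $\Delta=|\angle(z'/z)|$ be the angle between $z$ and $z'$ in $\mathbb C=\mathbb R^2$. Then $d_E(\mathbf y,\mathbf y')$ is the average of $M$ independent copies of $\Delta/\pi\in[0,1]$. We show that

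$$E\{\Delta\}=\theta.\tag{4}$$

If the signals are collinear, then $\Delta=\theta$, so assume $0<\theta<\pi$. Scale them to unit norm and choose orthonormal coordinates in their plane such that $\mathbf x'=\mathbf R\mathbf x$, where $\mathbf R$ is the counterclockwise rotation by $\theta$. On this plane the row acts as a real $2\times2$ matrix $\mathbf G$ with i.i.d. centered normal entries. Thus $\mathbf G$ is almost surely invertible, and $\mathbf G\mathbf R$ has the same distribution as $\mathbf G$.

Let $\mathbf P=(\mathbf G^T\mathbf G)^{1/2}$, a positive definite stretch. Since $\langle\mathbf P\mathbf u,\mathbf P\mathbf v\rangle=\langle\mathbf G\mathbf u,\mathbf G\mathbf v\rangle$, the angle between $\mathbf P\mathbf x$ and $\mathbf P\mathbf x'$ is $\Delta$. Since $\det\mathbf P>0$, this angle runs counterclockwise from $\mathbf P\mathbf x$ to $\mathbf P\mathbf x'$. Let $\xi(\mathbf v)$ be the signed angle from $\mathbf v$ to $\mathbf P\mathbf v$. Since $\langle\mathbf v,\mathbf P\mathbf v\rangle>0$, we have $|\xi(\mathbf v)|<\pi/2$. Turning from $\mathbf x$ to $\mathbf P\mathbf x'$, either by way of $\mathbf P\mathbf x$ or by way of $\mathbf x'$, gives

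$$\xi(\mathbf x)+\Delta=\theta+\xi(\mathbf x').\tag{5}$$

This holds exactly, not only modulo $2\pi$, because both sides lie in $(-\pi/2,3\pi/2)$.

Replacing $\mathbf G$ by $\mathbf G\mathbf R$ replaces $\mathbf P$ by $\mathbf R^{-1}\mathbf P\mathbf R$, which turns $\mathbf x$ by the same angle as $\mathbf P$ turns $\mathbf R\mathbf x=\mathbf x'$. Hence $\xi(\mathbf x)$ and $\xi(\mathbf x')$ have the same distribution. Taking expectations in (5) proves (4).

By (2) and (4), a fixed pair has $|d_E-d_\angle|>\epsilon$ with probability at most $2e^{-2\epsilon^2M}$. A set of $L$ signals has fewer than $L^2$ pairs of distinct elements, and both distances vanish when $\mathbf x=\mathbf x'$. The union bound therefore completes the proof of Theorem 3.1 of Ref. 1.

**Theorem 3.1.** *Let $\mathcal S\subset\mathbb R^N$ consist of $L$ nonzero signals, let $\epsilon>0$, and let $\mathbf A\in\mathbb C^{M\times N}$ have i.i.d. standard complex normal entries. With probability greater than $1-2e^{2\log L-2\epsilon^2M}$, all $\mathbf x,\mathbf x'\in\mathcal S$ and their embeddings $\mathbf y,\mathbf y'$ from (3) satisfy*

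$$|d_E(\mathbf y,\mathbf y')-d_\angle(\mathbf x,\mathbf x')|\le\epsilon.\tag{6}$$

### 3.2 Quantized Phase Embeddings

Now let $\mathbf q=Q(\mathbf y)$, with $Q$ applied element-wise. For $B\ge1$, the uniform $B$-bit quantizer on $[-\pi,\pi)$ is

$$Q(t)=\delta\left(\lfloor t/\delta\rfloor+\tfrac12\right),\qquad\delta=2\pi/2^B.\tag{7}$$

We use this formula on all of $\mathbb R$, since $d_E$ reads its values modulo $2\pi$. As $\pi$ is an integer multiple of $\delta$,

$$Q\text{ is nondecreasing}\quad\text{and}\quad Q(t+\pi)=Q(t)+\pi\ \text{ for all }t.\tag{8}$$

Only (8) is used below. It implies that the error $\eta(t)=Q(t)-t$ is bounded and has period $\pi$.

Keep the notation of Section 3.1, and put

$$y=\angle z,\qquad y'=\angle z',\qquad \Delta_Q=\left|\angle\left(e^{i(Q(y')-Q(y))}\right)\right|.$$

For collinear signals, $y'\equiv y$ or $y'\equiv y+\pi$ modulo $2\pi$, according as $\theta=0$ or $\theta=\pi$. Then (8) gives $\Delta_Q=\theta$.

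Otherwise, let $\sigma=\operatorname{sign}(\det\mathbf G)$. Then $y'\equiv y+\sigma\Delta$, and so $Q(y')\equiv Q(y+\sigma\Delta)$, both modulo $2\pi$. Because $0\le\Delta\le\pi$, (8) places $\sigma\,(Q(y+\sigma\Delta)-Q(y))$ in $[0,\pi]$. This number is therefore $\Delta_Q$, and substituting $Q(t)=t+\eta(t)$ yields

$$\Delta_Q=\Delta+\sigma\eta(y')-\sigma\eta(y).\tag{9}$$

Replacing $\mathbf G$ by $\mathbf G\mathbf R$ preserves $\sigma$ and changes $y$ into $y'$. Hence $\sigma\eta(y)$ and $\sigma\eta(y')$ have the same distribution, and $E\{\Delta_Q\}=E\{\Delta\}=\theta$.

The distance $d_E(\mathbf q,\mathbf q')$ is the average of $M$ independent copies of $\Delta_Q/\pi\in[0,1]$. Applying (2) and the union bound as before proves the following.

**Theorem 3.2.** *Let $\mathcal S$, $\epsilon$ and $\mathbf A$ be as in Theorem 3.1. Let $Q$ be the uniform quantizer (7) with $B\ge1$, or any other function satisfying (8). With probability greater than $1-2e^{2\log L-2\epsilon^2M}$, all $\mathbf x,\mathbf x'\in\mathcal S$ and their embeddings $\mathbf q=Q(\angle(\mathbf A\mathbf x))$, $\mathbf q'=Q(\angle(\mathbf A\mathbf x'))$ satisfy*

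$$|d_E(\mathbf q,\mathbf q')-d_\angle(\mathbf x,\mathbf x')|\le\epsilon.\tag{10}$$

This implies Theorem 3.2 of Ref. 1, whose right-hand side is $\epsilon+2^{-B+1}\pi$. For $B=1$ it is the usual guarantee for binary embeddings of finite sets.[5]

## 4. DISCUSSION

The proof of (4) consists of the pointwise identity (5) and one symmetry. Compared with the original argument, it removes both the derivation of the relative phase density and the integration against it.

The other two routes in Section 2.2 are also short once specialized to the plane, so the saving over them lies in the ingredients rather than the length. Integral geometry needs an auxiliary direction, an exchange of integrals and the uniform distribution on the circle. Additivity needs the whole family of angles, a functional equation and a passage from rational to irrational multiples of $\pi$. Our argument needs none of these, and uses instead the square root of a $2\times2$ positive definite matrix. It also uses less symmetry: for a given non-collinear pair, it applies to any almost surely invertible $\mathbf G$ whose distribution is invariant under the single rotation $\mathbf R$.

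The individual devices are classical. The angle by which a planar stretch turns a vector is studied through the polar decomposition by Busjatskaja and Kochetkov.[11] A remark of Lotz, recorded in Ref. 8, uses the polar decomposition of a Gaussian matrix to deduce the result on cones from an earlier averaging lemma. The cancellation in (5) is the one that shows that conjugating a rotation of the circle preserves its rotation number. To our knowledge, these have not previously been combined to prove (4), and the removal of the quantization term in Theorem 3.2 has not been recorded.

The bound (10) does not depend on $B$, so at a fixed total rate $MB$ it is strongest for $B=1$. It does not describe the typical error, for which the experiments of Ref. 1 favor more bits when the signals are nearly collinear. We have not addressed the extension to infinite signal sets, or the conjectures of Ref. 1 on multiplicative bounds and subsampled Fourier matrices.
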